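# A Sharp Second-Order Limit for Matrix-Variate Diffusion Index Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear regression on a $k\times r$ matrix of factors, $2\le k\le r$, has $k+r-1$ free parameters. At fixed nonzero coefficients, this count is the normalized asymptotic estimation risk of the least-squares forecast. We determine how closely any estimator can approach it uniformly over the coefficients, assuming Gaussian innovations of known variance that are independent of the predictors. In the worst case over positive definite factor covariances, the minimax risk exceeds $k+r-1$ by an amount of exact order $\log\binom{k+r-2}{k-1}$. As $r/k\to\infty$, the constant multiplying this logarithm tends to $\kappa=2.5100\ldots$, which we identify exactly. For $k=r$, sufficiently persistent matrix autoregressive factors already force a loss by a constant factor. The proof also gives the sharp constant for estimating a Gaussian mean that lies in a finite union of subspaces of a given dimension.

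## 1 Introduction

Diffusion index methods compress a large panel into a few factors and regress a future outcome on them (Stock and Watson, 2002). For matrix-valued panels, Ma, Zhao, Zhang and Gao (2025) extract a $k\times r$ factor matrix by $\alpha$-PCA (Chen and Fan, 2023) and fit a bilinear regression by iterative least squares (Chen, Xiao and Yang, 2021). Their Theorem 1 states a normal limit for the coefficients. In forecasting terms, it says that estimating them adds about $\sigma^2(k+r-1)/T$ to the mean squared forecast error (MSFE), whatever the covariance of the factors. Hou, Gao and Tsay (2026) derive limit laws for weak factors after screening. These results hold the coefficients fixed. They leave open what can be guaranteed uniformly, in particular when predictability is weak.

The literature on low-rank regression gives uniform bounds of a coarser kind. Candès and Plan (2011) and Rohde and Tsybakov (2011) obtain the order $r/T$ under restricted isometry conditions. For arbitrary designs, the closest result we know is the bound of order $r\log T/T$ of Law, Ritov, Zhang and Zhu (2021). Exact asymptotic risks are available for isotropic designs (Gavish and Donoho, 2017). For a mean in a union of $n$ subspaces of dimension $r$, exponential weighting has risk at most $r+4\log n$ (Leung and Barron, 2006; see also Dalalyan and Salmon, 2012). Sparse means show that the constant $4$ cannot be lowered below $2$ (Donoho, Johnstone, Hoch and Stern, 1992).

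In this paper, we show that the worst-case minimax risk of the bilinear regression with Gaussian innovations, in units of $\sigma^2/T$, is
$$
k+r-1+\{\kappa+o(1)\}\log\binom{k+r-2}{k-1}\qquad\text{as } r/k\to\infty .
$$
Here
$$
\kappa=\frac{2(1+\tau)}{\tau}=2.5100\ldots,\qquad \tau\in(3.9,4)\ \text{ solves }\ \log(1+\tau)=\frac{2\tau}{1+\tau}. \tag{1}
$$
For all $2\le k\le r$, the excess over $k+r-1$ has the order of the same logarithm. The binomial coefficient is the degree of the variety of rank-one matrices. Thus the dimension of the model gives the pointwise risk, and its degree gives the worst-case cost of uniformity. The lower bound holds even when the factors are observed, so better factor extraction or screening cannot remove it.

Section 2 sets up the problem and Section 3 states the main results. Section 4 presents the information inequality behind the upper bound, and Section 5 concludes. All proofs are in the Appendix.

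### 1.1 Notations

A prime denotes transposition and $\partial_s$ a derivative in $s$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathsf I$ for mutual information, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathrm{mmse}(\mu\mid Y)=\mathbb E\|\mu-\mathbb E[\mu\mid Y]\|^2$. The letter $Z$, with or without a subscript, denotes a standard normal vector. Positive universal constants $c,C$ may change between lines, and $C_s$ may also depend on $s$. Throughout, $2\le k\le r$ and
$$
D=\binom{k+r-2}{k-1},\qquad \lambda=\log(er/k).
$$
The usual bounds on binomial coefficients give
$$
ck\lambda\le (k-1)\log(1+r/k)\le\log D\le (k-1)(\lambda+2). \tag{2}
$$

## 2 Model and Methodology

The model of Ma et al. (2025) is
$$
\boldsymbol X_t=\boldsymbol R\boldsymbol F_t\boldsymbol C'+\boldsymbol E_t,\qquad 
y_{t+h}=\boldsymbol\alpha'\boldsymbol F_t\boldsymbol\beta+e_{t+h},\qquad t=1,\dots,T,
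$$
with $\boldsymbol F_t\in\mathbb R^{k\times r}$. Put $\boldsymbol f_t=\mathrm{vec}(\boldsymbol F_t)$, $\Sigma=\mathbb E\boldsymbol f_t\boldsymbol f_t'$ and $\boldsymbol\theta=\boldsymbol\beta\otimes\boldsymbol\alpha$.

### 2.1 Forecast Loss

Estimated factors $\widehat{\boldsymbol F}_t$ approximate $\boldsymbol H_R^{-1}\boldsymbol F_t\boldsymbol H_C^{-1\prime}$ for some invertible $\boldsymbol H_R,\boldsymbol H_C$. A forecast $\widehat{\boldsymbol\theta}'\mathrm{vec}(\widehat{\boldsymbol F}_t)$ therefore places the coefficient $\widetilde{\boldsymbol\theta}=(\boldsymbol H_C\otimes\boldsymbol H_R)^{-1\prime}\widehat{\boldsymbol\theta}$ on the true factors. We do not require $\widehat{\boldsymbol\theta}$ to be a Kronecker product. The normalized contribution of coefficient estimation to the MSFE is
$$
L_T=\frac{T}{\sigma^2}(\widetilde{\boldsymbol\theta}-\boldsymbol\theta)'\Sigma(\widetilde{\boldsymbol\theta}-\boldsymbol\theta).
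$$
The limit law stated by Ma et al. (2025) corresponds to $L_T\Rightarrow\chi^2_{k+r-1}$.

### 2.2 The Gaussian Experiment

For $\mathcal S\subset\mathbb R^N$, define the minimax risk
$$
\mathcal R(\mathcal S)=\inf_{\widehat\mu}\sup_{\mu\in\mathcal S}\mathbb E\|\widehat\mu(\mu+Z)-\mu\|^2 .
$$
A *design* is a matrix $A\in\mathbb R^{N\times kr}$. For $a\in\mathbb R^k\setminus\{0\}$, let $V_a=\{A(b\otimes a):b\in\mathbb R^r\}$, and let $P_a$ be the orthogonal projection onto $V_a$. The possible means form the cone $\mathcal C(A)=\bigcup_aV_a$, whose risk depends only on $A'A$. Set
$$
M(\Sigma)=\mathcal R\{\mathcal C(\Sigma^{1/2})\},\qquad M^*(k,r)=\sup_{\Sigma\succ0}M(\Sigma).
$$

## 3 Theoretical Properties

The following assumptions connect these quantities with forecasting.

**Assumption 1.** *The $e_{t+h}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma$ known, and are independent of $\{(\boldsymbol F_t,\boldsymbol E_t)\}$. The law of the predictors does not depend on $\boldsymbol\theta$, and $\widehat\Sigma=T^{-1}\sum_t\boldsymbol f_t\boldsymbol f_t'\to\Sigma\succ0$ in probability.*

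**Assumption 2.** *The $\widehat{\boldsymbol F}_t$ are computed from $\{\boldsymbol X_t\}$. The matrices $\boldsymbol H_R,\boldsymbol H_C$ are $O_p(1)$ functions of $\{(\boldsymbol F_t,\boldsymbol E_t)\}$, and $T^{-1}\sum_t\|\boldsymbol H_R\widehat{\boldsymbol F}_t\boldsymbol H_C'-\boldsymbol F_t\|_F^2=o_p(1)$.*

Assumption 2 is an averaged form of the factor consistency in Proposition 2 of Ma et al. (2025). If the factors are observed, then under Assumption 1 the conditional minimax in-sample risk over all $(\boldsymbol\alpha,\boldsymbol\beta)$ is exactly $\sigma^2M(\widehat\Sigma)/T$. The next result covers latent factors.

**Proposition 1.** *Fix $k,r$ and let Assumption 1 hold. For a sequence of estimators, write*
$$
\mathcal L_T(K)=\sup_{\|\boldsymbol\beta\otimes\boldsymbol\alpha\|\le K/\sqrt T}\mathbb E\min(L_T,K).
$$

*(i) For each $\eta>0$ there is $K$ such that every sequence, even one using the true factors, has $\liminf_T\mathcal L_T(K)\ge M(\Sigma)-\eta$.*

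*(ii) Under Assumption 2, some sequence based on $\{(y_{t+h},\widehat{\boldsymbol F}_t)\}$ has $\limsup_T\mathcal L_T(K)\le M^*(k,r)$ for every $K$.*

Our main result evaluates $M^*$.

**Theorem 1.** *(i) For all $2\le k\le r$,*
$$
c\log D\le M^*(k,r)-(k+r-1)\le C\log D .
$$
*(ii) As $r/k\to\infty$, uniformly in $k\ge2$,*
$$
M^*(k,r)=k+r-1+\{\kappa+o(1)\}\log D .
$$

**Remark 1.** Least squares does not attain this bound. At $\Sigma=I$ and $\mu=0$, its loss is the largest eigenvalue of a $k\times k$ Wishart matrix with $r$ degrees of freedom. This is at least the maximum of two independent $\chi^2_r$ variables. For fixed $k$, its excess risk is therefore at least of order $\sqrt r$, while the optimal worst-case excess is asymptotic to $\kappa(k-1)\log r$.

**Remark 2.** The covariances used for the lower bound are ill-conditioned. They are nevertheless positive definite and fixed as $T\to\infty$. The bound is proved with finitely supported priors, so it persists under small perturbations of $\Sigma$. In particular, it is compatible with the distinct-eigenvalue condition of Ma et al. (2025).

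A loss also occurs within the family of factor processes simulated in that paper.

**Theorem 2.** *For every $k=r\ge2$ there is a diagonal matrix $\Phi$, with diagonal entries in $(0,1)$, that has the following property. If $\boldsymbol F_t=\Phi\boldsymbol F_{t-1}\Phi'+\boldsymbol U_t$ is stationary and the entries of the $\boldsymbol U_t$ are independent standard normal, then $M(\Sigma)\ge(1+c)(k+r-1)$.*

## 4 A Sharp Information Inequality

The constant $\kappa$ comes from a problem that involves no matrices.

**Theorem 3.** *If $\mathcal S$ is a union of $n$ affine subspaces of dimension $r$, then $\mathcal R(\mathcal S)\le r+\kappa\log n$. No smaller constant works for all $r$ and $n$.*

This replaces the constant $4$ of Leung and Barron (2006) by the optimal one when the mean lies in $\mathcal S$. Their estimator is explicit and also covers means outside $\mathcal S$.

The cone $\mathcal C(A)$ contains infinitely many subspaces. We therefore need a version of Theorem 3 that allows approximation and counts only the information gained after an initial observation. Let $Y_s=s\mu+B_s$, where $B$ is a standard Brownian motion in $\mathbb R^N$.

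**Proposition 2.** *There is a positive function $\omega$ on $(0,1]$, with $\int_0^1\omega=2/\kappa$, for which the following holds. Let $(\mu,J)$ be independent of $B$, with $\mu$ bounded. Let $P$ be an orthogonal projection of rank $r$ determined by $J$, and let $Q=I-P$. For $s_0\in(0,1)$, put*
$$
\mathcal E=\mathrm{mmse}(\mu\mid Y_1)-r,\qquad \mathcal I=\mathsf I(J;Y_1\mid Y_{s_0}),\qquad \delta=\mathrm{mmse}(Q\mu\mid J,Y_{s_0}).
$$
*Then, with $C_{s_0}$ nonincreasing in $s_0$,*
$$
\mathcal E\int_{s_0}^1\omega\le2\mathcal I+C_{s_0}\big(\delta+\sqrt{\delta\mathcal I}\big).
$$

To prove the upper bound in Theorem 1, we construct a noisy description $J$ of the subspace $V_a$ with $\delta=O(k)$ and $\mathcal I\le\{1+o(1)\}\log D$. For the lower bound, we show that bilinear cones approximate products of the unions that are extremal in Theorem 3.

## 5 Conclusion and Discussion

The parameter count $k+r-1$ cannot be attained uniformly over coefficients and factor covariances. With Gaussian innovations, the unavoidable excess has order $\log D$, with sharp constant $\kappa$ as $r/k\to\infty$. Our upper bounds use the minimax theorem and do not provide a fast algorithm. Finding one remains open, as do the exact constant for bounded $r/k$ and the size of the excess when the condition number of $\Sigma$ is bounded.

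## Appendix: Proofs

We use two standard facts.

**(F1)** $\mathcal R(\mathcal S)$ is the supremum of $\mathrm{mmse}(\mu\mid\mu+Z)$ over finitely supported priors on $\mathcal S$ (the minimax theorem; Le Cam, 1986, Chapter 2).

**(F2)** For bounded $\mu$,
$$
\partial_s\mathsf I(\mu;Y_s)=\tfrac12\mathrm{mmse}(\mu\mid Y_s),\qquad 
\partial_s\mathbb E\,\mathrm{Cov}(\mu\mid Y_s)=-\mathbb E\{\mathrm{Cov}(\mu\mid Y_s)^2\}
$$
(Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). In particular, $s\cdot\mathrm{mmse}(\mu\mid Y_s)\le2\mathsf I(\mu;Y_s)$. We also apply these statements conditionally.

### A.1 Proof of Proposition 2

We may assume $\mathcal E\ge0$.

**Step 1: Identities.** Fix $s\in[s_0,1)$, and write $\mu_s=\sqrt s\,\mu$ and $Y=Y_s/\sqrt s=\mu_s+Z$. A bar denotes conditional expectation given $Y$. Define
$$
m_J=\mathbb E[\mu_s\mid Y,J],\qquad \Gamma_J=\mathrm{Cov}(\mu_s\mid Y,J),\qquad m=\overline{m_J},
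$$
$$
d=m_J-m,\qquad \xi=P(Y-m_J),\qquad x=\xi-\bar\xi .
$$
Then $\Gamma=\mathrm{Cov}(\mu_s\mid Y)=\overline{\Gamma_J}+\overline{dd'}$. By (F2), the function $\Delta(s)=\mathbb E\|d\|^2/s$ satisfies
$$
\int_{s_0}^1\Delta=2\mathcal I. \tag{3}
$$

Let $\nabla$ be the Jacobian in $Y$. Differentiating Bayes' formula gives $\nabla m_J=\Gamma_J$ and $\nabla\bar v=\overline{\nabla v}+\overline{vd'}$ for vector fields $v=v(Y,J)$. In particular, $\nabla\xi=G$, where $G=P(I-\Gamma_J)$. Since $\xi=\mathbb E[PZ\mid Y,J]$, Gaussian integration by parts gives
$$
\mathbb E\,\xi'v=\mathbb E\,\mathrm{tr}(P\nabla v). \tag{4}
$$
Boundedness of $\mu$ justifies these operations for the fields used below.

Introduce the scalars
$$
j=\mathbb E\|\xi\|^2=r-\mathbb E\,\mathrm{tr}(P\Gamma_J),\qquad 
\nu=\mathbb E\|P-\bar P\|_F^2=r-\mathbb E\,\mathrm{tr}(\bar P^2),
$$
$$
f=\mathbb E\,\mathrm{tr}\{(P-\bar P)G\},\qquad g=\mathbb E\,\mathrm{tr}\{(I-\bar P)\Gamma_J\},
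$$
$$
\epsilon=\mathbb E\,\mathrm{tr}(Q\Gamma_J),\qquad \chi=\mathbb E\,\mathrm{tr}\{(I-\bar P)Q\Gamma_J\}.
$$
We have $j\ge\mathbb E\|x\|^2$ and $0\le\epsilon\le\delta$. The Cauchy–Schwarz inequality gives $|\chi|\le\sqrt{\epsilon g}$. Taking $v=d$ and then $v=x$ in (4) gives
$$
g=\mathbb E(x'd+d'\bar Pd)+\epsilon,\qquad f=\mathbb E(\|x\|^2+x'\bar Pd). \tag{5}
$$
Since $(P-\bar P)P=(I-\bar P)P$, we also have $f=\nu-g+\chi$. Hence
$$
\nu=\mathbb E(x+d)'(x+\bar Pd)+\epsilon-\chi. \tag{6}
$$

**Step 2: Two inequalities.** Consider the estimator
$$
m/\sqrt s+\bar P\{Y_1-Y_s-(1-s)m/\sqrt s\}.
$$
Because $Y_1$ is sufficient, its risk is at least $r+\mathcal E$. Computing this risk gives
$$
s(r+\mathcal E)\le\mathbb E\,\mathrm{tr}\big[\{I-(1-s)\bar P\}^2\Gamma\big]+s(1-s)(r-\nu).
$$
By convexity, $\{1-(1-s)p\}^2\le s^2+(1-s^2)(1-p)$ for $p\in[0,1]$. The definitions and (5) give
$$
\mathbb E\,\mathrm{tr}\,\Gamma=r-j+\epsilon+\mathbb E\|d\|^2,\qquad 
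\mathbb E\,\mathrm{tr}\{(I-\bar P)\Gamma\}=\mathbb E(x'd+\|d\|^2)+\epsilon .
$$
Substitution yields the first inequality,
$$
s\mathcal E\le\mathbb E\|d\|^2+(1-s^2)\mathbb E\,x'd-s^2j-s(1-s)\nu+\epsilon. \tag{7}
$$
Since $\mathcal E,\nu\ge0$ and $j\ge\mathbb E\|x\|^2$, equations (5) and (7) imply
$$
\mathbb E\|x\|^2+g\le C_{s_0}\{\Delta(s)+\delta\}. \tag{8}
$$
The second inequality follows from (F2) applied given $J$. For every real $u$,
$$
\partial_s(sj)=\mathbb E\|G\|_F^2\ge2uf-u^2\nu . \tag{9}
$$

**Step 3: Weights for (7) and (9).** Define the following functions of $s$:
$$
u=\frac1{1+s\tau},\qquad w=1-s+2s\tau,\qquad \psi=\tau^2\int_0^1\frac{1-v}{1+s\tau v}\,dv-\tau,
$$
$$
\gamma=\frac{s\psi}{uw},\qquad \omega=\frac{s(2\tau-\gamma u^2)}{w},\qquad z=(1-s)\omega .
$$
Evaluating the integral gives $su^2w\gamma=\log(1+s\tau)-s\tau(1+s)u$. By (1), $\psi(1)=\gamma(1)=0$. Differentiation gives
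$$
s\,\partial_s\gamma=s\tau\{(1-s)\tau-2\}/w-\gamma(2u-1/w).
$$
Using $u^{-2}-w=s(1+s\tau^2)$ and $s\tau u=1-u$, we obtain
$$
z/s+\gamma u^2=2\tau(1-\omega),\qquad 
\omega+s\,\partial_s\gamma+\gamma u(2-u)=s\tau^2(1-\omega), \tag{10}
$$
and then $(\tau-1)\omega=s\tau^2u+\partial_s(su\gamma)$. Integrating the last identity gives
$$
\int_0^1\omega=\frac{\tau-\log(1+\tau)}{\tau-1}=\frac{\tau}{1+\tau}=\frac2\kappa. \tag{11}
$$

The function $\psi$ is convex and decreasing, and $\psi(0)=\tau(\tau-2)/2<4$. Thus $0\le\psi\le4(1-s)$. It follows in turn that
$$
\gamma u^2\le 4s/w\le2/\tau,\qquad \omega\ge7s/w,\qquad 0\le\gamma u\le4z/7 .
$$
By (10), $\omega\le1$ and
$$
2s(\omega+\partial_s\gamma)=(\tau-2)z-(3-u)\gamma u\ge0. \tag{12}
$$

Put $b_1=z-\gamma u^2\in[0,1]$ and $b_2=b_1+2\gamma u$. We claim that the quadratic form in two scalars
$$
q_p(x,d)=\frac{1-\omega}{s}(d-s\tau x)^2+p\,d(b_1d+b_2x)
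$$
is nonnegative for $0\le p\le1$. It is linear in $p$ and nonnegative at $p=0$, so it suffices to check $p=1$. There the discriminant condition is
$$
b_2^2\le4\tau(1-\omega)(b_2+s\tau b_1).
$$
The left side is at most $(15z/7)^2\le5z^2$. Since $b_2+s\tau b_1=z/u+\gamma u$, equation (10) shows that the right side is at least $2z^2/(su)\ge2(1+\tau)z^2$. This proves the claim.

**Step 4: Integration.** Multiply (7) by $\omega/s$ and (9) by $\gamma$, and combine them:
$$
\omega\mathcal E-\partial_s(\gamma sj)\le\frac\omega s\big\{\mathbb E\|d\|^2+(1-s^2)\mathbb E\,x'd+\epsilon\big\}-s(\omega+\partial_s\gamma)j-2\gamma uf-b_1\nu .
$$
By (12), we may replace $j$ on the right by $\mathbb E\|x\|^2$. Insert (5), (6) and (10). In an orthonormal eigenbasis of $\bar P$, with eigenvalues $p_i$, the right side becomes
$$
\Delta(s)-\mathbb E\sum_iq_{p_i}(x_i,d_i)+\frac\omega s\epsilon+b_1(\chi-\epsilon)\le\Delta(s)+8\delta+\sqrt{\delta g}.
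$$
Integrate over $[s_0,1]$. The integral of $\partial_s(\gamma sj)$ is nonpositive because $\gamma\ge0$ and $\gamma(1)=0$. Equations (3) and (8) and the Cauchy–Schwarz inequality finish the proof. ∎

### A.2 Describing the Subspace

The first lemma bounds a Shtarkov (1987) integral. Its proof uses the device of bounding a supremum by a projection of a tensor power, as in Barvinok (2002) and Harrow (2013).

**Lemma 1.** *For every design and every $L>0$ there is a probability measure $\mathbb Q$ such that, as measures,*
$$
\mathcal N(0,I+LP_a)\le D(1+L)^{k-1}\,\mathbb Q\qquad\text{for all }a\neq0.
$$

*Proof.* The statement is equivalent to a bound on the integral of the supremum of the densities. Such domination is preserved by any Markov kernel that does not depend on $a$.

First let $A$ be injective, so that every $P_a$ has rank $r$. Let $\Pi_m$ project onto the span of the tensors $\{A(b\otimes a)\}^{\otimes m}$, where $a,b$ are complex. Counting monomials in $a$ and $b$ gives
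$$
\mathrm{rank}\,\Pi_m\le H_m=\binom{m+k-1}{m}\binom{m+r-1}{m}.
$$
Let $\zeta$ be a standard complex normal vector. Then $\mathbb E\,\zeta^{\otimes m}(\zeta^{\otimes m})^*$ equals $m!$ times the projection onto symmetric tensors. Also $\|P_a\zeta\|^{2m}\le\|\Pi_m\zeta^{\otimes m}\|^2$, as one sees by testing against $v^{\otimes m}$ with $v=P_a\zeta/\|P_a\zeta\|$. Hence $\mathbb E\sup_a\|P_a\zeta\|^{2m}\le m!\,H_m$.

With $q=L/(1+L)$, Euler's hypergeometric transformation and Vandermonde's identity give
$$
\mathbb E\sup_ae^{q\|P_a\zeta\|^2}\le\sum_mH_mq^m=\frac{\sum_i\binom{k-1}i\binom{r-1}iq^i}{(1-q)^{k+r-1}}\le\frac D{(1-q)^{k+r-1}} .
$$
The complex normal law with covariance $I+LP_a$ has density $(1-q)^re^{q\|P_a\zeta\|^2}$ with respect to the standard one. This proves the complex version of the lemma. The map $\zeta\mapsto\sqrt2\,\mathrm{Re}\,\zeta$ gives the real version.

For general $A$, append the rows $\eta I_{kr}$ and let $\eta\to0$. The singular value decomposition of $b\mapsto A(b\otimes a)$ shows that the new projections converge to $P_a\oplus P_a^\circ$, for some projections $P_a^\circ$ on the added coordinates. Apply Fatou's lemma to the supremum of the densities, and then discard the added coordinates. ∎

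Now let $A$ be injective. Let $(a,\mu)$ have a finitely supported law with $a\ne0$ and $\mu\in V_a$. With $Y=Y_s/\sqrt s=\mu_s+Z$ as before, define
$$
\Theta(s)=\mathbb E\|P_aY-\mathbb E[P_aY\mid Y]\|^2 .
$$

**Lemma 2.** *For each $s\in(0,1)$ there is a random element $J$, with $(a,\mu,J)$ independent of $B$, that determines a rank-$r$ projection $P=I-Q$ such that*
$$
\mathbb E\|P-P_a\|_F^2\le Ck,\qquad \mathrm{mmse}(Q\mu\mid J,Y_s)\le Ck/s,
$$
$$
\mathsf I(J;Y_1\mid Y_s)\le\log D+Ck\log\{2\lambda+\Theta(s)/k\}.
$$

*Proof.* Let $n=\lceil2\lambda+\Theta(s)/k\rceil$. Given $(a,\mu)$, let $W$ consist of $n^3$ independent $\mathcal N(0,I+P_a)$ vectors. Draw $\tilde a$ from the posterior law of $a$ given $W$. Using fresh noise $Z_1$, set
$$
P=P_{\tilde a},\qquad U=\sqrt n\,Q\mu_s+Z_1,\qquad J=(W,\tilde a,U).
$$

*A dominating measure.* Condition on $Y$ and put $y_0=\mathbb E[P_aY\mid Y]$. Let $P_a^+$ project onto $V_a^+=V_a+\mathbb Ry_0$. On the support of $a$, the spaces $V_a^{\oplus n^3}\oplus V_a^+$ come from a design with dimensions $k$ and $\tilde r=(n^3+1)r+1$. Indeed, the last coordinate of $b$ can multiply $\varphi(a)y_0$, where $\varphi$ is a linear form that does not vanish on this support.

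Apply Lemma 1 to that design with $L=n^2$. Then pass the first $n^3$ blocks through the kernel $v\mapsto v/n+(1-n^{-2})^{1/2}Z_2$. This shows that the laws
$$
\mathcal N(0,I+P_a)^{\otimes n^3}\otimes\mathcal N(0,I+n^2P_a^+) \tag{13}
$$
are all dominated by $e^\Lambda$ times one probability measure, which may depend on $Y$. Since $\binom{k+\tilde r-2}{k-1}\le D(\tilde r/r)^{k-1}$, we may take
$$
\Lambda=\log D+Ck\log n\le Ckn .
$$
In particular, $\mathsf I(a;W)\le\Lambda$.

*Accuracy of $P$.* We use a standard argument (see Zhang, 2006). Let $p_a$ be the density of $W$ given $a$, and let $\mathcal A(a,\tilde a)=\int\sqrt{p_ap_{\tilde a}}$. Apply the variational formula for relative entropy, taking as reference the law under which $\tilde a$ is independent of $(a,W)$. This gives
$$
\tfrac12\mathbb E\log\frac{p_{\tilde a}(W)}{p_a(W)}-\mathbb E\log\mathcal A(a,\tilde a)\le\mathsf I(a;W).
$$
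The first term vanishes by symmetry. In terms of the principal angles $\phi_i$ between $V_a$ and $V_{\tilde a}$,
$$
-\log\mathcal A(a,\tilde a)=\frac{n^3}2\sum_i\log\Big(1+\frac{\sin^2\phi_i}8\Big)\ge\frac{n^3}{18}\mathrm{tr}(QP_a).
$$
Therefore
$$
\tfrac12\mathbb E\|P-P_a\|_F^2=\mathbb E\,\mathrm{tr}(QP_a)\le Ck/n^2. \tag{14}
$$

*Information.* Let $(W,W_0)$ have law (13). Draw $\tilde a$ from $W$ as above, and form $\sqrt n\,Qy_0+QW_0+PZ_3$ with fresh noise $Z_3$. The resulting laws of triples are still dominated with constant $e^\Lambda$. They differ from the law of $J$ given $(a,\mu)$ only in the last component. Its conditional law is now $\mathcal N(\sqrt n\,Qy_0,I+S)$, where $S=n^2QP_a^+Q$.

Write $\mu_s-y_0=v-P_aZ$, where $v=P_aY-y_0\in V_a^+$. Then
$$
v'Q(I+S)^{-1}Qv\le\|v\|^2/n^2,\qquad \log\det(I+S)\le n^2\mathrm{tr}(QP_a)+\log(1+n^2).
$$
Mutual information is at most the mean divergence from any reference law. Hence
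$$
\begin{aligned}
\mathsf I(J;a,\mu\mid Y)&\le\Lambda+\mathbb E\,\mathrm{KL}\big\{\mathcal N(\sqrt n\,Q(v-P_aZ),I)\,\big\|\,\mathcal N(0,I+S)\big\}\\
&\le\Lambda+\tfrac12\mathbb E\log\det(I+S)+\Theta(s)/n+n\,\mathbb E\|QP_aZ\|^2\\
&\le\log D+Ck\log n .
\end{aligned}
$$
The last step uses (14) and the independence of $Z$ from $(a,\tilde a)$. Data processing gives the stated bound on $\mathsf I(J;Y_1\mid Y_s)$.

Finally, apply (F2) to the observation $U$, given $(W,\tilde a,Y)$. This yields
$$
n\cdot\mathrm{mmse}(Q\mu_s\mid J,Y)\le2\mathsf I(J;a,\mu\mid Y)\le Ckn.\qquad∎
$$

### A.3 Upper Bounds

**Theorem 3.** Take a finitely supported prior, and let $J$ index a subspace containing $\mu$. Let $P$ project onto the direction space of that subspace. Then $\delta=0$ and $\mathcal I\le\log n$. Let $s_0\to0$ in Proposition 2 and use (F1).

**Theorem 1(i).** Write $M=M(\Sigma)$, which is at most $kr$. Take a finitely supported prior on the cone, and choose $a$ with $\mu\in V_a$. Since $\mu_s$ also lies in the cone,
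$$
\Theta(s)\le\mathbb E\|P_aY-m\|^2\le2r+2M .
$$
Apply Lemma 2 and Proposition 2 at time $1/2$, and take the supremum over priors. This gives
$$
M\le r+C\log D+Ck\log\{2\lambda+2(r+M)/k\}.
$$
By (2), the right side is at most $Cr+C\sqrt{r(r+M)}$, so $M\le Cr$. Substituting this back gives $M\le r+Ck\lambda\le r+C\log D$.

**Theorem 1(ii).** Fix $s_0<1/2$ and a finitely supported prior with $\mathcal E\ge0$. We apply Lemma 2 twice.

First apply it at $s_0$. Since $\Theta(s_0)\le Cr$, equation (3) gives $\int_{s_0}^1\Delta\le Ck\lambda$. Hence $\Delta(s_1)\le Ck\lambda/s_0$ for some $s_1\in[s_0,2s_0]$. At time $s_1$, in the notation of Section A.1, the vector $v=\xi+m_J$ satisfies
$$
v-\bar v=x+d,\qquad v-P_aY=(P-P_a)Z+Q(m_J-\mu_{s_1}).
$$
By (8) and Lemma 2,
$$
\Theta(s_1)\le\mathbb E\|P_aY-\bar v\|^2\le C_{s_0}k\lambda .
$$

Now apply Lemma 2 afresh at $s_1$. The new $J$ has $\mathcal I\le\log D+C_{s_0}k\log(2\lambda)$ and $\delta\le C_{s_0}k$. Proposition 2, started at $s_1$, gives
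$$
\mathcal E\int_{2s_0}^1\omega\le2\log D+C_{s_0}k\sqrt\lambda .
$$
This bound is uniform over priors and over $\Sigma$. Let $r/k\to\infty$ and then $s_0\to0$, and use (2) and (11). ∎

### A.4 Lower Bounds

Let $\mathcal U_{n,m}\subset\mathbb R^{nm}$ be the union of $n$ mutually orthogonal subspaces of dimension $m$, and put $\rho_{n,m}=\mathcal R(\mathcal U_{n,m})$. The priors in the next proof are of the kind familiar from sparse estimation (Donoho et al., 1992).

**Lemma 3.** *(a) For $n\ge2$, $\rho_{n,1}\ge1+c\log n$.*

*(b) If $m\to\infty$ and $\liminf 2m^{-1}\log n>\tau-\log(1+\tau)$, then $\rho_{n,m}\ge\{\tau-o(1)\}m$.*

*Proof.* Choose a block $J$ uniformly. Let $Y^{(i)}$ be the $i$th block of the observation and $w_i$ the posterior probability that $J=i$.

(b) Let the active block of $\mu$ be $\mathcal N(0,\tau I_m)$, and put $\varrho=\tau/(1+\tau)$. Then $w_i\propto\exp(\varrho\|Y^{(i)}\|^2/2)$, and the Bayes risk is
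$$
m\tau-\varrho\,\mathbb E\big[w_J\,\mu^{(J)\prime}Y^{(J)}\big].
$$
We have $\|Y^{(J)}\|^2/m\to1+\tau$ in probability. For $\tau_1>\tau$, Cramér's theorem gives
$$
\mathbb P\{\chi^2_m>m(1+\tau_1)\}=\exp[-m\{\tau_1-\log(1+\tau_1)\}/2+o(m)].
$$
If $\tau_1$ is close enough to $\tau$, some inactive block therefore exceeds this level with probability tending to one. Thus $w_J\to0$ in probability. By the Cauchy–Schwarz inequality, the subtracted term is $o(m)$.

(a) For large $n$, let the active coordinate equal $\sqrt{\log n}$. The Bayes risk is $(1-\mathbb Ew_J)\log n$, where $w_i\propto\exp(Y^{(i)}\sqrt{\log n})$. The largest inactive observation is asymptotic to $\sqrt{2\log n}$, so $\mathbb Ew_J\to0$.

Since $\rho_{n,1}$ is nondecreasing in $n$, it remains to show that $\rho_{2,1}>1$. Let the active coordinate be $\mathcal N(0,v)$, and put $\varrho=v/(1+v)$. If $p_1,p_2$ are the densities of the observation given $J$, the Bayes risk is
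$$
\varrho+\frac{\varrho^2}2\int\frac{p_1p_2}{p_1+p_2}\|y\|^2\,dy .
$$
On the unit square, $p_i\ge c(1+v)^{-1/2}$. The second term therefore exceeds $1-\varrho=(1+v)^{-1}$ for large $v$. ∎

By (11), $2(\tau-1)/\{\tau-\log(1+\tau)\}=\kappa$. Lemma 3(b) thus proves that the constant in Theorem 3 is sharp.

We next transfer these bounds to bilinear cones. The Bayes risk of a finite prior is continuous in its support points. It is unchanged by a translation or by adding zero coordinates. Suppose that every finite subset of $\mathcal S$, up to these operations, can be approximated arbitrarily well by points of a single cone. Then (F1) gives $M^*\ge\mathcal R(\mathcal S)$. The designs need not be injective, since we may append $\eta I_{kr}$ with $\eta$ small. We also use $\mathcal R(\mathbb R^N)=N$ and $\mathcal R(\mathcal S_1\times\mathcal S_2)\ge\mathcal R(\mathcal S_1)+\mathcal R(\mathcal S_2)$, which follows from product priors.

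Below, we specify a design by listing bilinear forms in $a=(a_0,\dots,a_{k-1})$ and $b$. We always evaluate them at $a_0=1$.

**Theorem 1(i).** Let $l=\min(k-1,\lfloor r/2\rfloor)$ and $n=\lfloor r/l\rfloor\ge2$. Label $nl$ coordinates of $b$ as $b_{ij}$, with $1\le i\le l$ and $1\le j\le n$. Use the forms
$$
x_{ij}=(a_i-ja_0)b_{ij},\qquad z_{ij}=\varepsilon a_0b_{ij}.
$$
Add the forms $a_0b_*$ for each remaining coordinate $b_*$, and $a_ib_{11}$ for $i>l$.

Prescribe nonzero values for all $x_{ij}$. For each $i$, also prescribe an index $J_i$ and a value $\zeta_i\ne0$. Set
$$
a_i=J_i+\varepsilon x_{iJ_i}/\zeta_i,\qquad b_{ij}=x_{ij}/(a_i-j).
$$
Then $z_{iJ_i}=\zeta_i$, and the other $z_{ij}$ tend to zero as $\varepsilon\to0$. The added forms can take any values because $b_{11}\ne0$. So the cones approximate $\mathbb R^{k+r-1-l}\times\mathcal U_{n,1}^{\,l}$, and Lemma 3(a) gives
$$
M^*\ge k+r-1+cl\log n .
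$$
Since $l\ge k/4$ and $\log n\ge c\lambda$, the result follows from (2).

**Theorem 1(ii).** Suppose $(k-1)nm\le r$. Label coordinates of $b$ as $b_{ijv}$, with $1\le i\le k-1$, $1\le j\le n$ and $1\le v\le m$. Write $x_{ijv}=(a_i-ja_0)b_{ijv}$, and use the forms
$$
x_{ijv}-x_{i1v}\quad(j\ge2),\qquad z_{ijv}=\varepsilon a_0b_{ijv},
$$
together with $a_0b_*$ for each remaining coordinate.

Take $a_i=J_i+\varepsilon$. The $x_{ijv}$ can then be chosen freely. We have $z_{iJ_iv}=x_{iJ_iv}$, while the other $z_{ijv}$ tend to zero. The values $x_{iJ_iv}$ remain free after the differences have been prescribed. So the cones approximate $\mathbb R^{r-(k-1)m}\times\mathcal U_{n,m}^{\,k-1}$, and
$$
M^*\ge k+r-1+(k-1)(\rho_{n,m}-m-1).
$$
For fixed $\eta\in(0,1)$, choose
$$
m=\Big\lfloor\frac{2(1-\eta)\lambda}{\tau-\log(1+\tau)}\Big\rfloor,\qquad n=\Big\lfloor\frac r{km}\Big\rfloor .
$$
As $r/k\to\infty$, we have $\log n\sim\lambda$, so Lemma 3(b) applies. The excess over $k+r-1$ is at least $\{(1-\eta)\kappa-o(1)\}(k-1)\lambda$. Use (2) and let $\eta\to0$. ∎

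**Theorem 2.** Take $\Phi_{ii}^2=(1-\varepsilon^i)/(1+\varepsilon^i)$. The entries of $\boldsymbol F_t$ are then independent, with variances
$$
\frac{(1+\varepsilon^i)(1+\varepsilon^j)}{2(\varepsilon^i+\varepsilon^j)}.
$$
After absorbing row and column factors into $a$ and $b$, the cone consists of the matrices $\mu_{ij}=w_{ij}a_ib_j$, where $2^{-1/2}\le w_{ij}\varepsilon^{-|i-j|/4}\le1$. Consequently,
$$
|\mu_{i,i+1}\mu_{i+1,i}|\le C\sqrt\varepsilon\,|\mu_{ii}\mu_{i+1,i+1}|,
$$
$$
|\mu_{ij}\mu_{j-1,j-1}|\le C|\mu_{i,j-1}\mu_{j-1,j}|\qquad(j\ge i+2),
$$
and the second bound also holds for the transpose of $\mu$.

Prescribe nonzero values on the diagonal and on one cell of each pair $\{(i,i+1),(i+1,i)\}$. These cells form a spanning tree of the bipartite graph of rows and columns, so some $a,b$ realize the values. Translate every prescribed diagonal value by $K$. Let $\varepsilon\to0$ and then $K\to\infty$. By the displayed bounds, all unprescribed entries tend to zero.

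Up to translation, these cones therefore approximate $\mathbb R^k\times\mathcal U_{2,1}^{\,k-1}$. Hence
$$
\sup_\varepsilon M(\Sigma)\ge2k-1+(k-1)(\rho_{2,1}-1).
$$
Lemma 3(a) and $k-1\ge(2k-1)/3$ finish the proof. ∎

### A.5 Proof of Proposition 1

(i) By (F1), choose a finite prior on $v=\sqrt T\boldsymbol\theta/\sigma$ for which the Bayes risk of estimating $\Sigma^{1/2}v$ from $\Sigma^{1/2}v+Z$ exceeds $M(\Sigma)-\eta$. Projecting an estimate onto the convex hull of the support, in the $\Sigma$-norm, cannot increase its loss. For large $K$, the prior thus lies in the parameter set and the truncation is inactive.

Given the predictors and the factors, the experiment is equivalent to observing $\widehat\Sigma^{1/2}v+Z$. Its Bayes risk under $L_T$ is a bounded continuous function of $\widehat\Sigma$. The claim follows from $\widehat\Sigma\to\Sigma$.

(ii) Round the entries of $\widehat{\boldsymbol F}_t$ to multiples of $1/T$. This preserves Assumption 2 and leaves countably many designs. For each injective design, select an estimator whose normalized in-sample risk is at most $M^*+1/T$.

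Put $\tilde{\boldsymbol f}_t=\mathrm{vec}(\boldsymbol H_R\widehat{\boldsymbol F}_t\boldsymbol H_C')$. The vector $(\boldsymbol\theta'\tilde{\boldsymbol f}_t)_t$ lies in the cone of the estimated design. Its distance from the true mean $(\boldsymbol\theta'\boldsymbol f_t)_t$ is $o_p(1)$, uniformly over $\|\boldsymbol\theta\|\le K/\sqrt T$. The two conditional laws of the responses are therefore $o_p(1)$ apart in total variation. Under the first of them,
$$
\sigma^{-2}\,\mathbb E\sum_t\{(\widetilde{\boldsymbol\theta}-\boldsymbol\theta)'\tilde{\boldsymbol f}_t\}^2\le M^*+1/T .
$$
Finally, $T^{-1}\sum_t\tilde{\boldsymbol f}_t\tilde{\boldsymbol f}_t'\to\Sigma\succ0$ in probability. So the design is injective with probability tending to one, and $L_T$ is at most $1+o_p(1)$ times this in-sample loss. Since $\min(L_T,K)$ is bounded, the claim follows. ∎
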